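\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\os}{\overline{\sigma}}
\newcommand{\ot}{\overline{\tau}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\med}{\operatorname{med}}

\begin{document}

\title{On the average complexity of teaching and deciphering many-dimensional threshold functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Identifying a threshold function on the grid $\{0,1,\dots,k-1\}^n$ by asking for its values takes at least $2^n$ queries in the worst case. We prove that, for every fixed $k\ge2$ and $n\to\infty$, the best strategy needs asymptotically $n^2\log_2k$ queries on average over all threshold functions. This matches the information bound. Only queries are counted, not running time.

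In the same regime we show that the average cardinality of the minimal teaching sets is asymptotically $2n$, and we find the logarithm of the number of threshold functions to within $O(\log^2 n)$. These two results were known for $k=2$.
\end{abstract}

\section{Introduction}

A two-valued function on the grid $\{0,1,\dots,k-1\}^n$ is a \emph{threshold function} if some hyperplane separates its two level sets. A set of points is a \emph{teaching set} of $f$ if no other threshold function agrees with $f$ on it. Every $f$ has a unique minimal teaching set $T(f)$. It consists of the \emph{essential} points, at which the value of $f$ alone can be changed so that the function remains threshold \cite{ABS,ZS}. To \emph{decipher} an unknown $f$ is to ask for its values, one point after another, until only one threshold function fits the answers.

Let $t(n,k)$ be the number of threshold functions and $\os(n,k)$ the average of $|T(f)|$. Let $\ot(n,k)$ be the least average number of queries of an algorithm that deciphers every threshold function. Both averages are uniform over the $t(n,k)$ functions, and $\ot\ge\log_2t$.

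Alekseyev, Basova and Zolotykh \cite{ABZ} proved that $\os(2,k)\to7/2$ as $k\to\infty$. Bounds in higher dimensions are given in \cite{ABS,VZ,Anthony}. They show that a typical function has a small teaching set, but not that a learner can find it. Deciphering has been studied mainly in the worst case and in fixed dimension \cite{Hegedus,ZS}. When $n$ grows, the worst case is exponential, since a constant function has $2^n$ essential points.

Here we determine the average complexity of both tasks. For every fixed $k\ge2$ and $n\to\infty$ we prove that
$$
\ot(n,k)=(1+o(1))\,n^2\log_2k,\qquad \os(n,k)=(2+o(1))\,n,
$$
$$
\log_2t(n,k)=n^2\log_2k-\log_2n!+O(\log^2n).
$$
The first formula is the main result. It requires much more than an algorithm that works for almost all functions, because a single exceptional function may cost $k^n$ queries. Our algorithm makes $O(n^2)$ queries on all but a fraction $k^{-2n+o(n)}$ of the functions. We make no claim about its running time, or about $k$ growing with $n$.

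We remark that for $k=2$ the last two formulae are known in a sharper form. After the work of Zuev \cite{Zuev}, Odlyzko \cite{Odlyzko} and Kahn, Koml\'os and Szemer\'edi \cite{KKS}, Xie \cite{Xie} proved that $t(n,2)\sim2\binom{2^n-1}{n}$ and $\os(n,2)=2n-o(1)$. For general $k$, the relation $\log_2t\sim n^2\log_2k$ is due to Irmatov and Kovijani\'c \cite{IK}.

All three formulae come from one fact (Theorem~\ref{th:good}). Near a hyperplane through $n$ random grid points, the grid is evenly distributed down to slabs of about $n^{5/4}$ points, once boundedly many variables are fixed. The proof uses the arithmetic condition of Rudelson and Vershynin \cite{RV}, Tikhomirov's passage from random coefficients to the normal vector \cite{Tikhomirov}, random rounding \cite{Livshyts}, disjoint minors as in Hal\'asz \cite{Halasz}, and Servedio's critical index \cite{Servedio}. The algorithm combines margin-based sampling \cite{BBZ} with volume cutting \cite{MT}.

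\section{Preliminary definitions and results}

Throughout, $k$ is fixed and the dimensions $n,m$ are large. Positive constants $c,C$ may depend on $k$ and on other fixed parameters. A quantity is \emph{negligible} if it is $O(e^{-Am})$ for every fixed $A$.

We replace $\{0,\dots,k-1\}$ by the $k$-term progression $\mathcal E$ with mean $0$ and variance $1$. Its elements have absolute value at most $\sqrt3$; let $h$ be its difference. Put $Q_n=\mathcal E^n$, $N=k^n$ and $\Gamma=(2\pi/h)\mathbb Z^m$. Threshold functions take the values $\pm1$. A nonzero affine function $g$ \emph{supports} $f$ if $fg\ge0$ on the grid. The norm $|g|$ is the Euclidean norm of all coefficients of $g$.

We use the following standard facts, in which $y$ is uniform on $Q_m$.
\begin{itemize}
\item[(F1)] If $|a_i|\ge\tau>0$ for $L$ indices, then $\PP(|a\cdot y-b|\le\tau)\le C/\sqrt L$ for all $b$ \cite{Esseen}.
\item[(F2)] The function $\phi(a)=\EE e^{ia\cdot y}$ satisfies $|\phi(a)|\le\exp(-c\dist(a,\Gamma)^2)$. Moreover $\PP(|u\cdot y-b|\le1/R)\le\frac CR\int_{-R}^R|\phi(\theta u)|\,d\theta$ \cite{Esseen}.
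\item[(F3)] For affine $g$ we have $\EE g(y)^2=|g|^2$ and $\EE g(y)^4\le3|g|^4$. By the Paley--Zygmund inequality, $\PP(|g(y)|\ge|g|/2)\ge3/16$.
\item[(F4)] For $0<\varepsilon<1/2$, every finite $Y\subset\RR^m$ has an \emph{$\varepsilon$-net} of size $O(\frac m\varepsilon\log\frac1\varepsilon)$. This is a subset that meets every set $\{y\in Y:g(y)g'(y)<0\}$, with $g,g'$ affine, of size at least $\varepsilon|Y|$ \cite{BEHW}.
\item[(F5)] Let $W$ be uniform in an $m$-dimensional convex body, and $r^2=\EE|W-\EE W|^2$. The body lies within $(m+1)r$ of $\EE W$ \cite{KLS}. A linear function of $W$ with variance $\sigma^2$ has density at most $1/\sigma$ \cite{LV}.
\item[(F6)] There is $K=K(k)$ such that an $n\times n$ matrix with independent uniform entries from $\mathcal E$ has norm at most $K\sqrt n$ with probability at least $1-k^{-3n}$ \cite[Proposition~2.3]{RV}.
\end{itemize}

Each $x\in Q_n$ defines the hyperplane $\{g:g(x)=0\}$ in the $(n+1)$-dimensional space of affine functions. Threshold functions are the chambers of this arrangement, and essential points correspond to their facets. Call a tuple $(x_1,\dots,x_r)$ of grid points \emph{independent} if it is affinely independent. Let $q_i$ be the number of grid points in the affine hull of $x_1,\dots,x_i$. Formulae of the following kind were used by Irmatov \cite{Irmatov}.

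\begin{lemma}\label{l:flags}
With both sums taken over independent tuples,
$$
t(n,k)=\sum_{r\ge0}\ \sum_{(x_1,\dots,x_r)}\ \prod_{i=1}^r\frac1{q_i},\qquad
t(n,k)\,\os(n,k)=2\sum_{r\ge1}\ \sum_{(x_1,\dots,x_r)}\ \prod_{i=2}^r\frac1{q_i-1}.
$$
\end{lemma}

\begin{proof}
For any linear order on the grid, the number of chambers equals the number of sets with no broken circuit \cite{Bjorner,Zaslavsky}. These sets, listed in decreasing order, are the independent tuples in which each $x_i$ is the least grid point in the hull of $x_1,\dots,x_i$. For a random order this has probability $\prod1/q_i$. A point $x_1$ is essential for twice as many functions as there are chambers in the restriction of the arrangement to its hyperplane. The same count applies to this restriction, with $q_i-1$ in place of $q_i$.
\end{proof}

A hyperplane $H\subset\RR^n$ is \emph{spanned} if it contains an independent $n$-tuple. Let $b(H)$ be the number of such tuples, taken without order.

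\begin{lemma}\label{l:vertex}
To all but $3N^{n-2}/(n-2)!$ threshold functions $f$ one can assign a spanned hyperplane $H(f)$, which is the zero set of a function supporting $f$, so that each $H$ is assigned to at most
$$
\min\Big(2b(H),\ 4\sum_{i<n}\tbinom{|H\cap Q_n|}{i}\Big)
$$
functions.
\end{lemma}

\begin{proof}
Take a generic subspace $Z$ of codimension $2$ in the space of affine functions. It meets at most $2\sum_{i\le n-2}\binom{N-1}i$ chambers. Any other chamber projects along $Z$ onto a plane angle smaller than $\pi$. The first side of this angle, counterclockwise, is the image of an extreme ray $g$ of the chamber. Let $H(f)$ be the zero set of $g$.

Modulo $g$, the chambers assigned to the ray $g$ are distinct chambers of the central arrangement in $\RR^n$ defined by $H\cap Q_n$. This gives the second bound. They all lie on the positive side of one generic linear functional. Translate the hyperplanes generically. Each of these chambers becomes a cell on which the functional attains its minimum at a simple vertex, and different cells have different minimizers. There are $b(H)$ vertices, and two rays $\pm g$.
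\end{proof}

In particular, if a random $n$-tuple spans a hyperplane from some family with probability $\pi$, then this family is assigned to at most $2\pi N^n/n!$ functions.

\section{Spans of random points}

The first lemma follows Odlyzko \cite{Odlyzko}.

\begin{lemma}\label{l:short}
Fix $0<\varepsilon<1$. The probability that some independent subtuple of $n$ random points of $Q_n$, of length at most $(1-\varepsilon)n$, has a further grid point in its affine hull is at most $e^{-cn}$.
\end{lemma}

\begin{proof}
Let the further point be an affine combination of $j\ge2$ points, with nonzero coefficients. The coefficients are determined by some $j-1$ coordinates of these $j+1$ points. In each other coordinate the combination lies in $\mathcal E$ with probability at most $C/\sqrt j$, by (F1). This probability is also at most $1-k^{-2}$, since two terms of the combination take more than $k$ values. So the contribution of $j$ is at most
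$$
\tbinom nj\tbinom n{j-1}k^j\min\big(1-k^{-2},C/\sqrt j\big)^{n-j}.
$$
Use the first entry of the minimum for $j\le\delta n$, with $\delta$ small, and the second otherwise.
\end{proof}

Let $q$ be an even integer with $q\sim m/\sqrt{\log m}$, and let $1\le r\le q$. Let $X$ be an $r\times m$ matrix with independent uniform entries from $\mathcal E$. Put
$$
\CC=\{a\in\RR^r:X^Ta\in Q_m\},\qquad G=m^{r/2}\det(XX^T)^{-1/2}.
$$
Call $X$ \emph{thin} if its least singular value is below $\exp(-m^{0.8})$.

\begin{lemma}\label{l:span}
With all events and expectations restricted to $\operatorname{rank}X=r$:
\begin{itemize}
\item[(a)] $\EE|\CC|^l\le C^mq^l$ for $0\le l\le3q$;
\item[(b)] some $a\in\CC$ has at least $L$ nonzero coordinates with probability at most $C^mL^{-m/3}$;
\item[(c)] $X$ is thin with probability at most $m^{-m/10}$;
\item[(d)] $G\le(Cm)^{q/2}$, and $\EE[G^3;X\text{ not thin}]\le9^q$.
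\end{itemize}
\end{lemma}

\begin{proof}
(a) An $i$-dimensional subspace contains at most $k^i$ members of $\CC$. Suppose that $|\CC|>rk^{3j+1}$. We find $j$ members whose matrix has two nonsingular $j\times j$ minors on disjoint sets of coordinates $I_1,I_2$.

Suppose that $i<j$ members, with span $V$, have been found. Choose $a\in\CC$ outside the $r$ subspaces $V+\RR^{I_1\cup I_2\cup\{s\}}$, $1\le s\le r$. The element of $a+V$ that vanishes on $I_1$ has two nonzero coordinates outside $I_1\cup I_2$. The same holds for the element that vanishes on $I_2$. So both minors can be extended, by different coordinates.

Fix such $j$ vectors, and condition on the entries of a random column outside $I_1\cup I_2$. Their products with the column form a vector $Az+A'z'+b$, where $A,A'$ are invertible and $z,z'$ are uniform on $\mathcal E^j$. Put $\gamma=(2k^2+1)/(3k^2)\le3/4$. If $\tilde z$ is an independent copy of $z$, the squared probabilities of the values of $z-\tilde z$ sum to $(\gamma/k)^j$. By Cauchy--Schwarz, two independent copies of $Az+A'z'$ coincide with probability at most $(\gamma/k)^j$. By Cauchy--Schwarz again, the vector lies in $\mathcal E^j$ with probability at most $\gamma^{j/2}$.

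Members of $\CC$ are determined by their products with $r$ independent columns. Hence
$$
\PP(|\CC|>rk^{3j+1})\le2^mk^{rj}(3/4)^{j(m-r)/2}\le2^me^{-jm/8}.
$$
Since $l=o(m)$, summation over $j$ gives (a).

(b) The same choice of columns and (F1) give the bound $2^mk^r(C/\sqrt L)^{m-r}$.

(c) Let $\sigma_j$ be the minimum of $|X^Ta|$ over unit vectors with at most $j$ nonzero coordinates. Since $2X/h$ is integral and $\|X\|\le m$, we have $\sigma_j\ge m^{-2j}$. Put $L=\lceil m^{1/4}\rceil$ and $\tau_i=m^{-2L-4i}$. If $X$ is thin, there is a least $i$ with $\sigma_{iL}<\tau_i$, and $2\le i\le\lceil r/L\rceil$.

Write $\tau=\tau_i$ and take a unit vector $a$ with $|X^Ta|<\tau$. At least $L$ of its coordinates exceed $m^2\tau$ in absolute value. Otherwise, deleting the other coordinates would contradict $\sigma_{(i-1)L}\ge m^4\tau$. Let $J$ be a set of $L$ such coordinates, and round $a_J$ to multiples of $\tau/m$. There are $\exp(O(m\sqrt{\log m}))$ choices for $i$, $J$ and the rounded vector $\tilde a$.

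Fix these choices and the rows outside $J$, with span $V$. The vector $X_J^T\tilde a$ must be within $2\tau$ of $V$ in every coordinate. Choose $\dim V$ coordinates corresponding to a maximal minor of a basis of $V$. On $V$, every other coordinate is a combination of these with coefficients in $[-1,1]$. So, given the chosen columns, each other coordinate of $X_J^T\tilde a$ is prescribed to within $2(r+1)\tau$. By (F1) the probability is at most $(C/\sqrt L)^{m-r}=m^{-m/8+o(m)}$.

(d) The first bound follows from integrality. Further, $G=\prod\sqrt m/d_i$, where $d_i$ is the distance from row $i$ to the span of the earlier rows. That span has dimension $o(m)$. Hoeffding's inequality, applied to the squared length of the row and to a net of the unit sphere of the span, gives $\PP(d_i<\sqrt m/2)\le e^{-cm}$, whatever the earlier rows are. If $X$ is not thin, then $d_i\ge\exp(-m^{0.8})$. So each row contributes a factor at most $8+o(1)$.
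\end{proof}

\section{Distribution of the values of a linear form}

Put
$$
D=\exp(m^{0.9}),\qquad R^*=k^m/m^{5/4}.
$$
A \emph{level} is a power of two not exceeding $R^*$.

\begin{lemma}\label{l:moment}
Fix $\eta,A>0$. Let $D\le R\le R^*$, and let $w$ be Gaussian with covariance $(R^2/m)I$. Let $g:Q_m\times\RR\to[-1,1]$ be measurable and vanish for $|t-b|>AR/D$, for some $b$. Suppose that $\int|g(y,t)|\,dt\le1$ and $\int g(y,t)\,dt=0$ for every $y$. Then the probability that $R\,|\EE_y\,g(y,w\cdot y)|>\eta$ is negligible, uniformly in $R$ and $g$.
\end{lemma}

\begin{proof}
Put $M=k^m/R\ge m^{5/4}$ and $Y=\sum_yg(y,w\cdot y)$. We may omit the term $y=0$. It suffices to show that $\EE(Y/M)^q$ is negligible.

Expand $Y^q$ as a sum over $q$-tuples. In each tuple choose a linear basis, of size $r=q-j$, and write it as the rows of $X$. The other $j$ points correspond to vectors $a_1,\dots,a_j\in\CC$. Call a row \emph{free} if its coefficient is zero in all these vectors. The vector $t=Xw$ has density at most $R^{-r}G$. Therefore
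$$
\EE(Y/M)^q\le\sum_j\binom qjM^{-j}\ \EE_X\Big[G\sum_{a_1,\dots,a_j\in\CC}\chi\Big],
$$
where $\chi\le1$ measures the cancellation in the integral over $t$.

If $X$ is not thin and has $l$ free rows, we may take $\chi=m^{-l}$. Indeed, the density is a multiple of $e^{-|\beta+\zeta|^2/2}$, where $\beta$ is constant and $\zeta$ is linear in $t-(b,\dots,b)$. On the support of the integrand, $|\zeta|\le Cm\exp(m^{0.8})/D\le1/m$. Write this exponential as $\EE e^{i\xi\cdot(\beta+\zeta)}$ with $\xi$ standard Gaussian. Its Taylor polynomial in $\zeta$ of degree $l-1$ has remainder at most $|\zeta|^l$. Every monomial of this polynomial misses a free variable, and so integrates to zero.

Put $\lambda=(\log m)^{-1/4}$. We split the sum into four parts and apply H\"older's inequality and Lemma~\ref{l:span}, using $M\ge q$.
\begin{itemize}
\item Thin matrices contribute at most $C^m(Cm)^{q/2}m^{-m/20}$.
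\item The remaining terms with $j\ge\lambda q$ contribute at most $C^m(q/M)^{\lambda q}$.
\item The remaining terms in which some $a_i$ has at least $1/(4\lambda)$ nonzero coordinates contribute at most $C^m\lambda^{m/9}$.
\item All other terms have at least $q/2$ free rows, and contribute at most $C^mm^{-q/2}$.
\end{itemize}
All four bounds are negligible.
\end{proof}

Fix a large integer $\kappa$. Let $\FF$ be the class of functions $F(t,s)$ on $\RR\times\RR^\kappa$ with $|F|\le1$ and Lipschitz constant at most $\kappa$ that vanish outside $[-\kappa,\kappa]^{\kappa+1}$. Put $\bar F(s)=\int F(t,s)\,dt$. For a tuple $e=(e_1,\dots,e_\kappa)$ of vectors, write $e\cdot y=(e_1\cdot y,\dots,e_\kappa\cdot y)$. Tests with fewer arguments are obtained by taking the remaining $e_i$ equal to zero. Let $\varphi$ be the standard normal density.

A vector $w\in\RR^m$ is \emph{regular} if
\begin{equation}\label{eq:regular}
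\Big|\,|w|\,\EE F(w\cdot y-b,\,e\cdot y)-\varphi(b/|w|)\,\EE\bar F(e\cdot y)\Big|\le\frac1\kappa
\end{equation}
for all $F\in\FF$, all $b\in\RR$, and all tuples with $|e_i|\le\kappa$ and $|e_i\cdot w|\le|w|/m$. For a regular vector,
\begin{equation}\label{eq:slab}
\PP(|w\cdot y-b|\le a)\le Ca/|w|\qquad(a\ge1,\ b\in\RR),
\end{equation}
with an absolute constant $C$.

A unit vector $u$ is \emph{strongly generic} if
\begin{equation}\label{eq:generic}
\dist(\theta u,\Gamma)\ge\min(\theta,\sqrt m)^{0.98}\qquad(1\le\theta\le D^2).
\end{equation}
It is \emph{generic} if this holds with a factor $1/2$ on the right.

\begin{lemma}\label{l:clt}
Given $\kappa$, there are $\alpha>0$ and $R_0$ with the following property. If $u$ is generic, $\|u\|_\infty\le3\alpha$ and $R_0\le R\le2D$, then $Ru$ is regular.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of counterexamples with $m\to\infty$, $\alpha\to0$ and $R\to\infty$. Let $a=\sum s_ie_i$ with fixed $s_i$. Then $|a|$ is bounded and $a\cdot u\to0$. For fixed $\theta$,
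$$
\phi(\theta u+a)-e^{-\theta^2/2}\phi(a)\to0 .
$$
Indeed, only $O(\alpha^{-1/2})$ coordinates have $|a_i|>\alpha^{1/4}$, and the shift by $\theta u$ changes their factors by $O(\alpha^{1/2})$ in total. For the other coordinates use the second-order expansion of the logarithm.

By (F2) and genericity, the convergence is dominated on $|\theta|\le\sqrt m$, and the range $\sqrt m\le|\theta|\le D^2$ contributes $o(1)$ to the integral. Let $\psi_0$ be a positive integrable function whose Fourier transform has compact support, and put $t=Ru\cdot y-b$. Fourier inversion gives, for fixed $s_0$,
$$
R\,\EE\big[\psi_0(t)e^{is_0t+ia\cdot y}\big]=\varphi(b/R)\,\phi(a)\int\psi_0(t')e^{is_0t'}dt'+o(1).
$$
Pass to a subsequence along which $\varphi(b/R)$, the law of $e\cdot y$ and the function $F$ converge. By L\'evy's continuity theorem, the law of $(t,e\cdot y)$ weighted by $R\psi_0(t)$ converges weakly to the corresponding product measure. Testing with $F/\psi_0$ gives \eqref{eq:regular}, a contradiction.
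\end{proof}

To reach the finer levels we compare each of them with a coarse one. Fix a small $\eta>0$. Put $\psi(t)=\max(1-|t|,0)$, and let $\FF_0\subset\FF$ be a finite $\eta$-net in the uniform norm that contains $\psi(t)\psi(\|s\|_\infty)$. For a level $R\ge D$ put $\Delta=R/D$ and
$$
\Xi_R(w)=\max R\,\Big|\EE\Big[F(w\cdot y-b,e\cdot y)-\tfrac1\Delta\psi\big(\tfrac{w\cdot y-b}\Delta\big)\bar F(e\cdot y)\Big]\Big|.
$$
The maximum is over $F\in\FF_0$, $b\in\eta\mathbb Z$, and $e_i\in(\eta/\sqrt m)\mathbb Z^m$ with $|e_i|\le\kappa+1$. For $U\subset\RR^m$ put $\nu_R(U)=m^{m/2}R^{-m}\vol U$.

\begin{lemma}\label{l:flat}
Let $\eta$ be small in terms of $\kappa$, and $\alpha$ small in terms of both. For every level $R\ge D$:
\begin{itemize}
\item[(a)] the set $U_R=\{w:|w|\le4R,\ \Xi_R(w)>\eta\}$ has negligible measure $\nu_R$;
\item[(b)] if $u$ is generic, $\|u\|_\infty\le3\alpha$, $R\le\lambda\le2R$ and $\Xi_R(\lambda u)\le2\eta$, then $\lambda u$ is regular.
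\end{itemize}
\end{lemma}

\begin{proof}
(a) On the ball $|w|\le4R$ only $C^m$ of the tests are not identically zero. Up to a constant factor, each has the form treated in Lemma~\ref{l:moment}. On this ball the Gaussian density is at least $C^{-m}m^{m/2}R^{-m}$.

(b) Put $w=\lambda u$. Apply Lemma~\ref{l:clt}, with a much larger $\kappa$, to $w/\Delta$. It shows that $|w|$ times the expectation of the second term in $\Xi_R$ equals $\varphi(b/|w|)\EE\bar F(e\cdot y)$ to within $\eta$. This holds for all $F,b,e$ allowed in \eqref{eq:regular}. The test with $e=0$ and $F=\psi(t)\psi(\|s\|_\infty)$ now shows that $w\cdot y$ falls in any unit interval with probability $O(1/R)$.

Given $F,b,e$, replace $F$ and $b$ by the nearest elements of the nets. Round each coordinate of each $e_i$ to the lattice at random, independently and without bias. For every $y$, the mean square change of $e_i\cdot y$ is at most $\eta^2$. By the bound on unit intervals, both terms in $\Xi_R$ change by at most $C\eta$ on average, where $C$ depends only on $\kappa$ and $k$. So the left side of \eqref{eq:regular} is at most $C\eta\le1/\kappa$.
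\end{proof}

\section{Hyperplanes through random points}

Fix a large integer $S$. Let $I$ be a set of at most $S$ coordinates and $m=n-|I|$. We split a point $x\in Q_n$ into its \emph{head} $x_I$ and its \emph{tail} $y\in Q_m$. The points with a given head form a \emph{section}.

A hyperplane is \emph{sparse} if its normal vector has at most $S$ nonzero coordinates. Otherwise let $u_I$ be the tail of the normal, scaled to unit length. In each section the hyperplane has an equation $u_I\cdot y=b$, and we call $b$ its \emph{offset}.

Below, $x_1,\dots,x_n$ are independent uniform points of $Q_n$. All events include the condition that they span a hyperplane $H$.

\begin{lemma}\label{l:transfer}
Fix $I$, numbers $R,L\ge1$ and $0<\beta\le1$, and a measurable set $U\subset\RR^m$. Let $z$ be Gaussian with covariance $(\beta^2/m)I_m$. Consider the event that $H$ is not sparse and that, for one of the vectors $u=\pm u_I$,
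$$
\sup_b\PP_y(|Ru\cdot y-b|\le1)\le L/R,\qquad\PP_z(Ru+z\in U)\ge1/2 .
$$
Its probability is at most $(nR)^{k^S}(CL/\beta)^n\,\nu_R(U)$, where $C$ depends only on $k$.
\end{lemma}

\begin{proof}
For each head $a$ that occurs among the $x_i$, let $b_a$ be the integer nearest to $R$ times the offset of that section. Put $b_a=0$ for the other heads. There are at most $(nR)^{k^S}$ possible families $(b_a)$. For a fixed family put
$$
J(w,x)=(w\cdot y-b_{x_I})^2,\qquad\Phi(w)=\EE_x e^{-J(w,x)} .
$$
Suppose that the event occurs with this family, and let $w=Ru+z$. Each $z\cdot y$ is Gaussian with variance at most $3$. So $\EE_z\Phi(w)\le CL/R$ and $\EE_z\sum_iJ(w,x_i)\le Cn$. By Markov's inequality, with probability at least $1/4$ the vector $w$ lies in $U'=\{w\in U:\Phi(w)\le8CL/R\}$ and satisfies $\sum_iJ(w,x_i)\le8Cn$. Bounding the density of $z$ from above, we get
$$
\int_{U'}\exp\Big(-\sum_iJ(w,x_i)\Big)dw\ge\tfrac14e^{-8Cn}(2\pi\beta^2/m)^{m/2}.
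$$
The expectation of the left side over $x_1,\dots,x_n$ is $\int_{U'}\Phi^n\le(8CL/R)^n\vol U$. Apply Markov's inequality once more.
\end{proof}

A unit vector $u\in\RR^m$ is \emph{good} if $\|u\|_\infty\le2\alpha$, $u$ is strongly generic, and $Ru$ is regular for every level $R\ge R_0$. A hyperplane is \emph{good} if it is not sparse and, with $K$ from (F6):
\begin{itemize}
\item[(G1)] for some $I$ with $|I|\le S$ we have $\|u_I\|_\infty\le\alpha$, and some section has offset in $[-K,K]$;
\item[(G2)] for every $I$ with $|I|\le S$ and $\|u_I\|_\infty\le2\alpha$, the vector $u_I$ is good.
\end{itemize}

\begin{theorem}\label{th:good}
Given $k$ and $\kappa$, one can choose $\eta$, $\alpha$, $R_0$ and $S$ so that, for large $n$, the hyperplane $H$ is neither sparse nor good with probability at most $k^{-2n}$.
\end{theorem}

\begin{proof}
We bound the probability of each way to fail. By (F6) we may assume that the matrix with rows $x_i$ has norm at most $K\sqrt n$. Then $\sum_i(u_I\cdot y_i)^2\le K^2n$ for every $I$. In particular, some section has offset in $[-K,K]$.

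\emph{Condition (G1).} Order the coordinates of the normal so that $|v_1|\ge|v_2|\ge\cdots$. Let $\tau_s$ be the norm of $(v_{s+1},\dots,v_n)$, so that $\tau_S>0$. If (G1) fails, then $|v_{s+1}|>\alpha\tau_s$ for all $s\le S$. For $i\le S/2$ this gives
$$
|v_i|>\alpha(1-\alpha^2)^{-S/4}\tau_S\ge2K\tau_S,
$$
provided $S$ is large. Let $I$ be the set of the first $S$ coordinates. At least $3n/4$ of the points have $|u_I\cdot y_i|\le2K$. By (F1), their heads lie in a subset of $\mathcal E^S$ of density at most $C/\sqrt S$. The probability of this is at most $n^S2^{k^S}2^n(C/\sqrt S)^{3n/4}$, which is below $k^{-3n}$ for large $S$.

\emph{Genericity.} Fix $I$, and suppose that $u=u_I$ has $\|u\|_\infty\le2\alpha$ but violates \eqref{eq:generic}. Let $\theta^*$ be the infimum of the violating $\theta$. For $\theta\le\pi/(2h\alpha)$ the distance equals $\theta$, so $\theta^*\ge c/\alpha$. Put $R=\lfloor\theta^*\rfloor$ and $\mu=\min(R,\sqrt m)$.

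By (F2), the first condition of Lemma~\ref{l:transfer} holds with $L$ depending only on $k$. The second holds with $\beta=1$ and with $U$ the set of points of norm at most $2R$ within distance $2\mu^{0.98}$ of $\Gamma$. There are at most $(CR/\mu)^m$ points of $\Gamma$ of norm at most $4R$. Hence $\nu_R(U)\le(C\mu^{-0.02})^m$. As $R\le D^2=e^{o(n)}$, the sum over $I$ and $R$ is at most $e^{o(n)}(C\alpha^{0.02})^n$, where $C$ depends only on $k$. This is below $k^{-3n}$ for small $\alpha$.

\emph{Regularity.} Suppose that $u$ is strongly generic, and let $R\ge R_0$ be the first level at which $Ru$ is not regular. By Lemmas~\ref{l:clt} and~\ref{l:flat}(b), we have $R\ge D$ and $\Xi_R(Ru)>2\eta$. Since $Ru/2$ is regular, \eqref{eq:slab} gives the first condition of Lemma~\ref{l:transfer} with a constant $L$.

Take a test whose value exceeds $2\eta$. Its derivative with respect to $t=w\cdot y-b$ is bounded by
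$$
\omega(t)=\kappa\,\mathbf 1_{|t|\le\kappa}+2\kappa\Delta^{-2}\,\mathbf 1_{|t|\le\Delta}.
$$
By \eqref{eq:slab}, $R\,\EE\,\omega(Ru\cdot y-b')\le C$ for every $b'$. So replacing $Ru$ by $Ru+z$ changes the value of the test by at most $C\beta$ on average. For a small constant $\beta$ it follows that $Ru+z\in U_R$ with probability at least $1/2$. By Lemmas~\ref{l:transfer} and~\ref{l:flat}(a), the total probability over all $I$ and $R$ is negligible.
\end{proof}

A sparse spanned hyperplane is determined by a set $I$ and by the heads that it contains. So there are $O(n^S)$ of them. Each contains at most $N/k$ grid points.

\section{Cardinality of minimal teaching sets}

\begin{theorem}\label{th:count}
For fixed $k\ge2$,
$$
n^{-O(\log n)}\,\frac{N^n}{n!}\le t(n,k)\le3\,\frac{N^n}{n!}\qquad(n\to\infty).
$$
\end{theorem}

\begin{proof}
The upper bound follows from Schl\"afli's bound $t\le2\sum_{i\le n}\binom{N-1}i$.

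A flat of dimension $i$ contains at most $k^i$ grid points. So a random $n$-tuple is independent with probability at least $1-\sum_{i\le n-2}k^{i-n}\ge1/2$. It spans a sparse hyperplane with probability $O(n^Sk^{-n})$. By Theorem~\ref{th:good} and Lemma~\ref{l:short}, with probability at least $0.4$ it spans a good hyperplane in which every further grid point is a combination involving more than $n/2$ of the $x_i$.

By \eqref{eq:slab} at the last level, applied in each section, such a hyperplane has at most $Cn^{5/4}$ grid points. Put $j=n-\lceil2\log_2n\rceil$ and permute the tuple at random. Each further point lies in the hull of the first $j$ points with probability at most $n^{-2}$. So at least a third of all tuples have $q_i=i$ for $i\le j$ and $q_i\le Cn^{5/4}$ for $i\le n$. Lemma~\ref{l:flags} gives the lower bound.
\end{proof}

\begin{theorem}\label{th:teach}
For fixed $k\ge2$, we have $\os(n,k)=(2+o(1))\,n$ as $n\to\infty$.
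\end{theorem}

\begin{proof}
By Lemma~\ref{l:flags}, $\os/2$ is the average of $\prod_{i=2}^rq_i/(q_i-1)$ over independent tuples, with weights $\prod1/q_i$. The empty tuple contributes zero. Since $q_i\ge i$, the product is at most $n+1$.

Fix $\varepsilon>0$ and put $j=\lfloor(1-\varepsilon)n\rfloor$. If $r\ge j$ and $q_j=j$, the product is at least $j$. The weight of a tuple is at most $1/r!$, and at most $1/(n!\,N)$ when $r=n+1$. By Lemma~\ref{l:short}, the tuples with $r<j$ or $q_j>j$ have total weight at most $e^{-cn}N^n/n!$. By Theorem~\ref{th:count} this is $o(t)$.
\end{proof}

\begin{corollary}\label{cor:good}
For all but a fraction $k^{-2n+o(n)}$ of the threshold functions $f$, the hyperplane $H(f)$ is defined and good.
\end{corollary}

\begin{proof}
By the second bound of Lemma~\ref{l:vertex}, sparse hyperplanes are assigned to at most $Cn^S(N/k)^{n-1}/(n-1)!$ functions. By the first bound and Theorem~\ref{th:good}, the other hyperplanes that are not good are assigned to at most $2k^{-2n}N^n/n!$ functions. Add the unassigned functions and divide by the lower bound of Theorem~\ref{th:count}.
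\end{proof}

\section{Deciphering}

An affine function $p(y)=u\cdot y-b$ on $Q_m$ is \emph{normalized} if $|u|=1$. It is \emph{good} if, in addition, $u$ is good and $|b|\le K+1$. An affine function is \emph{consistent} with the answers if $f(y)p(y)\ge0$ at all queried points. We take $\kappa$ large in terms of $K$.

\subsection{Refinement of an estimate}

\begin{lemma}\label{l:sep}
There are constants $c,C_1,C_2$ with the following property. Let $p$ be good and $C_1/R^*\le\delta\le1/R_0$. Let $p_0$ be normalized, with $|p_0-p|\le2\delta$. If a nonzero affine function $p'$ has no normalized positive multiple within $\delta$ of $p$, then
$$
\PP\big(p(y)p'(y)<0,\ |p_0(y)|\le C_2\delta\big)\ge c\delta .
$$
\end{lemma}

\begin{proof}
Call an affine function \emph{transversal} if it has norm $1$ and its linear part is orthogonal to $u$. By the assumption on $p'$, either it is a negative multiple of $p$, or a positive multiple of it equals $\lambda p+g_1$ with $g_1$ transversal and $\lambda\le C/\delta$. In the first case let $g_1$ be any transversal function. Similarly, $p_0=\lambda_0p+\lambda_1g_2$ with $g_2$ transversal, $|\lambda_0|\le1$ and $|\lambda_1|\le C\delta$.

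Choose a level $R\ge R_0$ of order $1/\delta$ with $\lambda\le R/4$. The required event occurs whenever
$$
R|p(y)|\le1,\qquad p(y)g_1(y)<0,\qquad|g_1(y)|\ge\tfrac13,\qquad|g_2(y)|\le7 .
$$
There is a test $F\in\FF$ with values in $[0,1]$ that vanishes outside this event and has $\bar F\ge1/2$ when $1/2\le|g_1|\le6$ and $|g_2|\le6$. By (F3) and Chebyshev's inequality, the last conditions have probability at least $3/16-2/36>1/8$. So \eqref{eq:regular} for $Ru$ bounds the probability from below by $(\varphi(K+1)/16-1/\kappa)/R$.
\end{proof}

Suppose that a good $p$ supports the unknown function, and that we know a good $p_0$ with $|p_0-p|\le2\delta$. By \eqref{eq:slab}, the slab $|p_0|\le C_2\delta$ has density $O(\delta)$. By (F4) it has a net of $O(m)$ points that meets all the sets in Lemma~\ref{l:sep}. Query this net. Then
\begin{equation}\label{eq:refine}
\begin{gathered}
\text{every nonzero consistent affine function}\\
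\text{has a normalized positive multiple within $\delta$ of $p$.}
\end{gathered}
\end{equation}
Take any consistent good function as the new estimate; $p$ itself is one. We call this a \emph{refinement}. It halves the error with $O(m)$ queries.

\subsection{Halving the volume}

To get the optimal constant, almost every query must yield almost one bit. Fix $0<\varepsilon<1/12$ and put $\rho=D^{-3}$. For a good $p_0$ with linear part $u_0$, let $\Pi$ be the $m$-dimensional space of affine functions whose linear part $w$ satisfies $w\cdot u_0=1$. Let $B_0\subset\Pi$ be the ball of radius $C\rho$ about $p_0$. We choose $C$ so that every normalized function within $3\rho$ of $p_0$ has a positive multiple in $B_0$. The direction $w/|w|$ of every function in $B_0$ is generic and has sup-norm at most $3\alpha$.

For a convex body $B\subset B_0$, let $W$ be uniform in $B$ and put $r(B)^2=\EE|W-\EE W|^2$. A point $y$ is \emph{balanced} if both signs of $W(y)$ have probability at most $1/2+\varepsilon$.

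Let $\Omega$ be the set of unit vectors $u$ for which there is a level $R\ge D$ with $\Xi_R(\lambda u)>\eta$ for all $\lambda\in[R,2R]$. By Lemma~\ref{l:flat}(a), $m^{m/2}$ times the area of $\Omega$ is negligible.

\begin{lemma}\label{l:balanced}
Let $\kappa$ be large in terms of $\varepsilon$. There is $c_0>0$ such that every convex body $B\subset B_0$ with $r=r(B)\ge m^6/R^*$ has one of the following properties:
\begin{itemize}
\item[(i)] at least $c_0rk^m$ points are balanced;
\item[(ii)] the direction of $W$ lies in $\Omega$ with probability at least $3/4$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that (ii) fails. By Chebyshev's inequality, some $p\in B$ within $2r$ of $\EE W$ has its direction outside $\Omega$. Use the level in $[1/r,2/r)$ and Lemma~\ref{l:flat}(b). We obtain $\lambda\in[1/(2r),4/r]$ such that the linear part of $\lambda p$ is regular.

Choose a small $\beta>0$ and then a large odd $l$. In this proof $c,C$ do not depend on $\beta$, $l$ or $\kappa$. Let $W_1,\dots,W_l$ be independent copies of $W$, and put $g_j=\lambda(W_j-p)$. Then $\EE|g_j|^2\le80$.

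Let $\sigma_y^2$ be the variance of $W(y)$. For uniform $y$, (F3) gives $\EE\sigma_y^2=r^2$ and $\EE\sigma_y^4\le3r^4$. So $\sigma_y\ge r/2$ with probability at least $3/16$. For such $y$, (F5) gives $|g_1(y)-g_2(y)|\ge1/80$ with probability at least $0.9$. Together with Markov's inequality, this shows that the conditions
\begin{equation}\label{eq:cutoff}
\begin{gathered}
|g_1(y)-g_2(y)|\ge\tfrac1{80},\qquad|\med_jg_j(y)|\le100,\\
\max_j|g_j(y)|\le100\sqrt l,\qquad\max_j|g_j|\le100\sqrt l
\end{gathered}
\end{equation}
hold simultaneously with probability at least $0.13$.

Let $\zeta(s_1,\dots,s_l)\in[0,1]$ be a Lipschitz cutoff. It equals $1$ when the values $s_j=g_j(y)$ satisfy the first three conditions, and $0$ when one of them fails by a factor of two. Put
$$
\Psi(y)=\psi\big(\beta^{-2}\med_j\lambda W_j(y)\big)\,\zeta(g_1(y),\dots,g_l(y)).
$$
We have $\med_j\lambda W_j=\lambda p+\med_jg_j$. So, when the last condition in \eqref{eq:cutoff} holds and $\kappa$ is large, $\Psi$ is a test of the form \eqref{eq:regular}, with $\bar F=\beta^2\zeta$. The linear parts of the $g_j$ are admissible, since they are orthogonal to $u_0$. Averaging \eqref{eq:regular} over the $W_j$ gives $\lambda\,\EE\Psi\ge c\beta^2$.

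The function $\Psi$ vanishes unless $|\lambda p(y)|\le201$, and by \eqref{eq:slab} this has probability at most $C/\lambda$. Hence at least $c\beta^2rk^m$ points $y$ satisfy $\EE_W\Psi(y)\ge c\beta^2$. We show that these points are balanced.

For such $y$, the inequality $\lambda|W_1(y)-W_2(y)|\ge1/160$ has probability at least $c\beta^2$. So $\lambda\sigma_y\ge c\beta$, and (F5) gives $\PP(|\lambda W(y)|\le\beta^2)\le C\beta$. Next, suppose that $\PP(\lambda W(y)>\beta^2)>1/2+\beta$. By Hoeffding's inequality, the median then exceeds $\beta^2$ except with probability $e^{-2l\beta^2}$. For large $l$ this contradicts $\EE_W\Psi(y)\ge c\beta^2$. The same applies to $-W$. So both signs have probability at most $1/2+C\beta\le1/2+\varepsilon$.
\end{proof}

The \emph{halving procedure} starts with $B=B_0$. At each step it queries a uniformly random balanced point and keeps the part of $B$ that is consistent with the answer. It \emph{succeeds} when $r(B)<m^6/R^*$. It \emph{is stuck} if it has not succeeded and property (i) fails. It is abandoned after $\lfloor(1+4\varepsilon)n^2\log_2k\rfloor+1$ queries.

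Let $\mathcal N$ be a maximal $\rho$-separated set of good functions. We use only $p_0\in\mathcal N$. For each $m$ and $p_0$ we make the random choices in advance, independently at all nodes of the decision tree.

\subsection{The algorithm}

\begin{theorem}\label{th:main}
For fixed $k\ge2$ and $\varepsilon>0$ there are a constant $C$ and deterministic algorithms, one for each $n$, that decipher every threshold function on $\{0,\dots,k-1\}^n$ and, as $n\to\infty$, make
\begin{itemize}
\item[(a)] at most $Cn^2$ queries on all but a fraction $k^{-2n+o(n)}$ of the functions;
\item[(b)] at most $(1+5\varepsilon)\,n^2\log_2k$ queries on all but a fraction $o(1)$ of the functions.
\end{itemize}
\end{theorem}

\begin{proof}
We may assume that $\varepsilon<1/12$. If a step below cannot be carried out, or the final answers do not determine $f$, the algorithm queries all remaining points. No point is queried twice. We show that this fallback is not needed when $H(f)$ is good. Let $g$ be a function that supports $f$ and vanishes on $H(f)$.

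\emph{Step 1: choosing a section.} Query a $(1/\log n)$-net of $Q_n$, which has $O(n\log^2n)$ points. Choose a consistent affine function $g'$ whose zero set is a good hyperplane. Take for it the set $I$ and the section given by (G1). Let $p'$ be the normalized restriction of $g'$ to this section. By (G2) it is good.

The set where $gg'<0$ misses the net, so its density in the section is below $k^S/\log n$. By Lemma~\ref{l:sep}, the normalized restriction $p=u\cdot y-b$ of $g$ is within $O(1/\log n)$ of $p'$. So $\|u\|_\infty\le2\alpha$ and $|b|\le K+1$. By (G2) for $H(f)$, the function $p$ is good. Steps 2--4 take place in this section.

\emph{Step 2.} Refine the estimate until its error is at most $\rho$. This takes $O(m\log D)=O(n^{1.9})$ queries.

\emph{Step 3.} Run the halving procedure from a point $p_0\in\mathcal N$ within $\rho$ of the estimate. The body $B$ always contains a positive multiple of $p$. If the procedure succeeds, take any good function with a positive multiple in $B$ as the new estimate. By (F5) its error is $O(m^7/R^*)$. Otherwise keep the old estimate.

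\emph{Step 4.} Refine until \eqref{eq:refine} holds with some $\delta=O(1/R^*)$. This takes $O(n\log n)$ queries after a success, and $O(n^2)$ in any case.

\emph{Step 5: all sections.} Let $u_1$ be the linear part of the estimate. By \eqref{eq:refine}, every threshold function that fits the answers has its tail direction within $2\delta$ of $u_1$. In each section, order the points by $u_1\cdot y$, and add dummy points with values $-1$ and $+1$ at the lower and upper ends. By bisection, find neighbours $y^-<y^+$ with values $-1$ and $+1$.

Query all $y$ for which $u_1\cdot y$ is within $8\delta\sqrt m$ of $u_1\cdot y^-$ or of $u_1\cdot y^+$, ignoring dummies. By \eqref{eq:slab} there are $O(\sqrt m\,k^m/R^*)=O(n^{7/4})$ of them. Every remaining point lies above $y^+$ or below $y^-$ for all tail directions that are still possible, so its value is determined. There are at most $k^S$ sections.

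In view of Corollary~\ref{cor:good}, this proves (a). For (b) it remains to show that Step 3 succeeds for almost all $f$.

By \eqref{eq:slab}, at most $Cm^2k^m/R^*$ points have $|p(y)|\le m^2/R^*$. Each query of Step 3 is drawn from at least $c_0m^6k^m/R^*$ points, and there are $O(m^2)$ queries. So, for fixed $f$, with probability $1-O(m^{-2})$ none of them is among those points. In that case say that $f$ \emph{has a margin}.

If $f$ has a margin, then throughout Step 3 every affine function within $m/R^*$ of $p$ has a positive multiple in $B$. Hence $B$ contains a ball of radius $1/R^*$, and $\vol B\ge k^{-m^2}\vol B_0$. Each query multiplies the volume by at most $1/2+\varepsilon\le2^{-1+3\varepsilon}$. So the procedure is not abandoned: it either succeeds or is stuck.

Now fix the random choices and the set $I$. For each $p_0$, the stuck bodies have disjoint interiors. By Lemma~\ref{l:balanced}, at least $3/4$ of the volume of each has its direction in $\Omega$. Normalization changes volumes in $B_0$ by at most a factor $2$, and the normalized images of the balls $B_0$, $p_0\in\mathcal N$, overlap at most $C^m$ times. So $m^{m/2}$ times the total volume of all stuck bodies is negligible.

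Let $R$ be the last level. Let $U$ be the set of $w$ with $|w|\le2R$ for which the values $b'$ such that $w\cdot y-b'$ has a positive multiple in a stuck body form a set of measure at least $1$. By Fubini's theorem, $\vol U$ is at most $(2R)^{m+1}$ times the total stuck volume. Since $R\le k^m$, the measure $\nu_R(U)$ is negligible.

If $f$ has a margin and the procedure is stuck, then $Ru+z\in U$ whenever $|z|\le2$. By \eqref{eq:slab} and Lemma~\ref{l:transfer} with $\beta=1$, the hyperplane $H(f)$ then belongs to a family that is spanned with negligible probability. Sum over $I$, and apply Lemma~\ref{l:vertex} and Theorem~\ref{th:count}. Such functions form a fraction $o(1)$ of all functions, whatever the random choices are.

Thus the expected fraction of functions for which Step 3 does not succeed is $o(1)$. Fix random choices for which the fraction does not exceed its expectation.
\end{proof}

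\begin{corollary}
For fixed $k\ge2$ and $n\to\infty$,
$$
\ot(n,k)=(1+o(1))\log_2t(n,k)=(1+o(1))\,n^2\log_2k .
$$
\end{corollary}

\begin{proof}
A binary tree with $t$ leaves has average depth at least $\log_2t$, and $\log_2t\sim n^2\log_2k$ by Theorem~\ref{th:count}. By Theorem~\ref{th:main}, for every $\varepsilon>0$,
$$
\ot(n,k)\le(1+5\varepsilon)\,n^2\log_2k+o(1)\cdot Cn^2+k^{-2n+o(n)}\cdot k^n .\qedhere
$$
\end{proof}

\end{document}
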